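# Learning Halfspaces and Polytopes under Log-Concavity: Beyond the VC Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner trained only on valid examples never sees the region it should avoid. If the valid region is an intersection of $k$ halfspaces in $\mathbb R^d$, VC theory shows that $O(kd\log(k/\epsilon)/\epsilon)$ examples suffice to learn it. The same logarithm appears in the classical guarantee for consistent halfspace classifiers. Prior work removes it for halfspaces through the mean of a log-concave distribution, which leaves open the case of general halfspaces. In this work, we settle that case. The worst-case sample complexity of consistent learners over log-concave distributions is $\Theta\big((d\log\log(1/\epsilon)+\log(1/\epsilon)+\log(1/\delta))/\epsilon\big)$, with universal constants. We then show that maximum likelihood learns the restriction of a known log-concave measure to $k$ unknown halfspaces from $O\big(k(d\log\log(k/\epsilon)+\log(k/\epsilon))/\epsilon\big)$ positive examples. We give matching lower bounds for all learners over a wide range of parameters. In high dimension, the cost of learning can be smaller than the VC dimension of the class of valid regions.

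## 1 Introduction

Many generative tasks come with hard constraints. A design must be feasible, or an action must respect safety limits. The training data satisfy these constraints, but the constraints themselves are unknown. A basic model of this situation takes the data to follow a known base measure, such as a Gaussian or Lebesgue measure, restricted to an unknown intersection of halfspaces.

The statistical cost of this problem is governed by a simple question: how large can a halfspace be while containing no sample point? The same question controls the error of a linear classifier that fits its training data. The $\epsilon$-net theorem [1, 2] says that $O(d\log(1/\epsilon)/\epsilon)$ samples meet every halfspace of probability $\epsilon$. Whether the logarithm is needed for natural learning problems has been asked since [3].

Long [4] removed it for homogeneous halfspaces under the uniform distribution on the sphere. Balcan and Long [5] did so for homogeneous halfspaces under every centered log-concave distribution. These arguments use the fact that the error of such a halfspace is comparable to its angle with the target. That fact fails for general halfspaces. A halfspace of probability $\epsilon$ may sit against a sharp edge of the support, where a rotation by an angle of about $\epsilon$ changes it substantially.

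In this work, we first determine the answer for general halfspaces and arbitrary log-concave distributions. The factor $d\log(1/\epsilon)$ is replaced by $d\log\log(1/\epsilon)+\log(1/\epsilon)$, and both terms are necessary.

Secondly, we apply this bound to learning from valid examples alone. Here the iterated logarithm is a cost that every learner pays. For a Gaussian base measure, a fixed small accuracy, and $k$ polynomial in $d$, the sample complexity is $\Theta(kd\log\log k)$. The VC dimension of the class is $\Theta(kd\log k)$ [6]. We also determine the joint dependence on $k$, $d$ and $\epsilon$ for uniform distributions on polytopes, when $\epsilon$ is polynomially small.

Our approach is related to two ideas in the work of Rittler and Chaudhuri [7] on validity-constrained learning. One, which motivates our positive-only problem, is that likelihood charges a model for its invalid mass at first order, so validity costs $1/\epsilon$ samples and no negative examples. The other, which our net argument resembles, is that a VC class can be learned under a distribution of our choosing, and this is cheap when the relevant region has constant probability under that distribution. The new ingredient is a count. For every log-concave measure, a small family of such distributions serves all halfspaces of probability $\epsilon$ at once.

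## 2 Related Work

Validity-constrained distribution learning was introduced in [8]. Learning a distribution restricted to an unknown set has been studied for Boolean functions [9], truncated Gaussians [10] and language generation [11]. Goyal and Rademacher [12] show that general convex bodies need exponentially many samples in a power of the dimension. For polytopes with $r$ vertices, Brunel [13] bounds the risk of maximum likelihood by $O(rd\log n/n)$. He asks whether the logarithm can be dropped, allowing constants that depend on $d$. Our concern is the dependence on $d$ itself.

For labeled halfspaces, the closest results are [4, 5] and the doubling-dimension bounds of [14]. Our restriction to regions of constant relative probability also resembles the localization to a band in [5]. A particular classifier, the support vector machine, avoids the logarithm for all distributions [15]. That result does not cover arbitrary consistent learners or learning without negative examples. Distribution-free uniform convergence for halfspaces is studied further in [16].

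Small halfspaces are a classical subject in convex geometry. Economic cap coverings [17], recently extended to log-concave measures [18], count them with dimension-dependent constants. For a fixed polytope in a fixed dimension, an iterated logarithm appears in [19]. In high dimension, a random polytope is known to contain a shrunken copy of a region of given halfspace depth [20, 21], while [22] relies on the $\epsilon$-net theorem.

Our count adapts Klartag's change of variables through the logarithmic Laplace transform [23, 24]. It uses the resolution of the slicing problem by Klartag and Lehec [25], which builds on Guan [26]. Comparisons between halfspace depth and exponential tilting appear in [27]. Our Gaussian lower bound uses random intersections of halfspaces, as in [28].

## 3 Preliminaries

### 3.1 Problem Setup

We work in $\mathbb R^d$ with $d\ge2$. A measure is *log-concave* if it has a log-concave density with respect to Lebesgue measure. For a measure $\lambda$ and a set $K$ with $0<\lambda(K)<\infty$, write $\lambda_K=\lambda(\cdot\cap K)/\lambda(K)$. Halfspaces may be open or closed and need not pass through the origin.

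The letters $c,C,\epsilon_0$ denote positive **universal** constants, whose values may change between statements. The notation $\asymp$ hides only universal constants. For $0<\epsilon\le1/2$, we write
$$L=\log(8/\epsilon),\qquad L_k=\log(8k/\epsilon).$$
In particular $\log L\ge1$.

### 3.2 Goal of Learning

In the *labeled problem*, points are drawn from an unknown log-concave distribution $\mu$ and labeled by an unknown halfspace. We ask how many are needed before every consistent halfspace has error at most $\epsilon$.

In the *positive-only problem*, a log-concave base measure $\lambda$ is known, and its total mass may be infinite. Let $\mathcal K_k(\lambda)$ be the class of intersections of at most $k$ closed halfspaces with finite positive measure. The learner receives i.i.d. samples from $\lambda_K$ for an unknown valid region $K\in\mathcal K_k(\lambda)$. It must output a distribution $\hat q$ with $d_{TV}(\hat q,\lambda_K)\le\epsilon$. This implies that the invalidity $\hat q(K^c)$ is at most $\epsilon$.

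Let $m_\lambda(k,\epsilon)$ be the least sample size at which some learner succeeds with probability at least $2/3$ for every $K$. The learner may be randomized and improper.

### 3.3 Summary of Previous Results

For the labeled problem, the general bound is $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ [2]. It improves to $O((d+\log(1/\delta))/\epsilon)$ when the distribution is centered and both the target and the hypotheses are homogeneous [5].

For the positive-only problem, applying the $\epsilon$-net theorem to each of the $k$ constraints gives $m_\lambda(k,\epsilon)=O(kdL_k/\epsilon)$. We know of no earlier bound with a smaller overhead than $L_k$ that holds uniformly in the dimension.

## 4 Learning a Halfspace under a Log-Concave Distribution

### 4.1 Towards Nets without the Logarithm

Suppose a halfspace $H$ occupies at least half of a fixed region of probability $\epsilon$. Under the distribution restricted to that region, $H$ has constant probability, so $O(d)$ points from the region suffice to hit it. If $N$ fixed regions serve all halfspaces in this way, then $O((d+\log N)/\epsilon)$ samples suffice.

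A grid over normal directions gives only $N\le(1/\epsilon)^{O(d)}$, because some halfspaces are very sensitive to rotation. We show that such halfspaces are rare.

### 4.2 Counting Small Halfspaces

We represent a halfspace by its unit normal multiplied by the hazard rate of the corresponding marginal at its boundary. Sensitive halfspaces then have long vectors, and a single resolution of order $1/L$ works for all of them.

Tilting $\mu$ exponentially by a fixed multiple of such a vector changes it by only $O(L)$ in relative entropy. The slicing theorem lets us bound the volume of the set of all these tilts, which gives the following count.

**Lemma 4.** *Let $\mu$ be a log-concave probability measure and $0<\epsilon\le1/2$. There are halfspaces $H_1,\dots,H_N$ of measure $\epsilon$, with*
$$N\le e^{4L}(CL^2)^d,$$
*such that every halfspace $H$ with $\mu(H)\ge\epsilon$ has $\mu(H\cap H_j)\ge\epsilon/2$ for some $j$.*

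The factor polynomial in $1/\epsilon$ is not raised to the power $d$. This is the source of all our improvements.

### 4.3 Attaining Guarantees for Consistent Learners

**Theorem 1.** *Let $\mu$ be a log-concave probability measure on $\mathbb R^d$ and $0<\epsilon,\delta\le1/2$. If*
$$n\ge C\,\frac{d\log L+L+\log(1/\delta)}{\epsilon},$$
*then with probability at least $1-\delta$, a sample $S\sim\mu^n$ meets every halfspace of measure at least $\epsilon$.*

In particular, the convex hull of $S$ contains every point of halfspace depth at least $\epsilon$, with no shrinking. Log-concavity is preserved by restriction to either side of a hyperplane, so the theorem also answers the labeled problem.

**Corollary 1.** *Under the conditions of Theorem 1, with a larger constant $C$, fix any target halfspace. With probability at least $1-\delta$, every halfspace that labels $S$ correctly has error at most $\epsilon$.*

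### 4.4 Discussion of Optimality

All three terms are necessary.

**Theorem 2.** *Let $d\ge2$, $\epsilon\le\epsilon_0$, $\delta\le1/2$, and*
$$n\le c\,\frac{d\log L+L+\log(1/\delta)}{\epsilon}.$$
*There is a log-concave distribution under which, with probability at least $\delta$, the sample misses a halfspace of measure greater than $\epsilon$. For a suitable target, the complement of that halfspace is consistent and has error greater than $\epsilon$.*

Thus the bound of [5] does not extend unchanged to general halfspaces, and Theorems 1 and 2 identify the correction. The term $d\log L$ comes from a Gaussian cut by one hyperplane. The term $L$ comes from the curved boundary of a disc.

## 5 Learning the Valid Region from Valid Examples

### 5.1 Algorithm

Among regions containing the sample, the likelihood of $\lambda_{K'}$ is $\lambda(K')^{-n}$, up to a factor independent of $K'$. Maximizing likelihood therefore means minimizing measure. We allow a little slack, so that the minimum need not be attained.

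> **Algorithm 1: Restriction to a Smallest Consistent Region**
>
> **Input:** base measure $\lambda$, sample $S$, parameters $k,\epsilon$
>
> 1. $V\leftarrow\inf\{\lambda(K'):K'\in\mathcal K_k(\lambda),\ S\subseteq K'\}$
> 2. $\hat K\leftarrow$ any $K'\in\mathcal K_k(\lambda)$ with $S\subseteq K'$ and $\lambda(K')\le(1+\epsilon/2)V$
> 3. **return** $\lambda_{\hat K}$

The output can include invalid mass only by giving up a comparable amount of valid mass. The valid mass it gives up lies in $k$ halfspaces that miss the sample.

### 5.2 Guarantees

**Theorem 3.** *Let $\lambda$ be log-concave, $K\in\mathcal K_k(\lambda)$, and $0<\epsilon,\delta\le1/2$. If*
$$n\ge\frac{Ck}{\epsilon}\big(d\log L_k+L_k+\log(1/\delta)\big),$$
*then with probability at least $1-\delta$, Algorithm 1 satisfies $d_{TV}(\lambda_{\hat K},\lambda_K)\le\epsilon$. If $\lambda$ is Lebesgue measure, the additive term $L_k$ may be replaced by $\min\{L_k,d\log k\}$.*

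### 5.3 Matching Lower Bounds

#### 5.3.1 Gaussian and Worst-Case Base Measures

With labels, a well-chosen classifier avoids the iterated logarithm [15]. With positive examples alone, no learner does.

**Theorem 4.** *Let $\epsilon\le\epsilon_0$ and $k\ge1$.*

*(a) If $\gamma$ is the standard Gaussian measure and $d\ge32L_k^5$, then*
$$m_\gamma(k,\epsilon)\asymp\frac{kd\log L_k}{\epsilon}.$$

*(b) If $d\ge4$ and $k\le\max\{\exp(d^{1/5}/100),\epsilon^{-1/10}\}$, then*
$$\sup_{\lambda\text{ log-concave}}m_\lambda(k,\epsilon)\asymp\frac{k(d\log L_k+L_k)}{\epsilon}.$$

#### 5.3.2 Uniform Distributions on Polytopes

For Lebesgue measure, the learner's $k$ halfspaces must also describe the ambient body. This accounts for the minimum in Theorem 3, which is also sharp.

**Theorem 5.** *Let $\lambda$ be Lebesgue measure. If $d\ge4$, $k\ge8d$ and $\epsilon\le k^{-C}$, then*
$$m_\lambda(k,\epsilon)\asymp\frac{k}{\epsilon}\Big(d\log L_k+\min\{L_k,\ d\log k\}\Big).$$

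When $d\ge L_k$, the rate is $kd\log\log(k/\epsilon)/\epsilon$. The full factor $d\log k$ in the VC dimension appears only when $\epsilon$ is as small as $k^{-\Omega(d)}$ or when it is already dominated by $d\log L_k$.

## 6 Conclusion

Under log-concavity, the logarithm multiplying the dimension in the VC bound for halfspaces becomes an iterated logarithm. This is the right answer for consistent classifiers. It is also the right answer for all positive-only learners in the regimes of Theorems 4 and 5.

The upper bounds hold for all parameters, but the lower bounds for the positive-only problem do not. In particular, we have not matched the upper bound for uniform polytopes at constant accuracy, or when $k<8d$. Algorithm 1 is not claimed to be computationally efficient. It would also be interesting to handle a base measure that is itself unknown.

## 7 Appendix

### 7.1 Log-Concave Measures and Standard Estimates

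A distribution is *isotropic* if it has mean zero and identity covariance. We use the following known facts; see [29] for the first two.

- **(F1)** Affine images under invertible maps, and restrictions to convex sets, preserve log-concavity. If $X$ is log-concave and $u\ne0$, then $t\mapsto\Pr(\langle u,X\rangle\ge t)$ is continuous and log-concave.
- **(F2)** There is a universal $c_0\in(0,1]$ such that $\mathbb E e^{c_0|\langle w,X\rangle|}\le2$ for every isotropic log-concave $X$ and every $\|w\|\le1$.
- **(F3)** (Slicing theorem [25], in its equivalent form for measures [23, 29].) There is a universal $C_0$ such that every isotropic log-concave density on $\mathbb R^d$ is bounded by $C_0^d$.
- **(F4)** [1, 2] For any distribution on $\mathbb R^d$, with probability at least $1-\delta$, a sample of size at least $C(d+\log(1/\delta))$ meets every halfspace of probability at least $1/2$.
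- **(F5)** If $u$ is uniform on the unit sphere and $u_0$ is a unit vector, then $\Pr(\|u-u_0\|\le r)\le r^{d-1}$ for $r\le1$, and $\Pr(\langle u,u_0\rangle\ge\kappa)\le e^{-d\kappa^2/2}$ for $\kappa\ge0$.

Let $\bar\Phi$ be the standard Gaussian tail. The function $e^{t^2/2}\bar\Phi(t)$ is decreasing on $[0,\infty)$, and is $\asymp1/t$ for $t\ge1$. For unit vectors $u,u'$ and $t>0$, it follows that
$$\gamma\big(\langle u,x\rangle\ge t,\ \langle u',x\rangle\ge t\big)\le\bar\Phi\Big(\frac{2t}{\|u+u'\|}\Big)\le\bar\Phi(t)\,e^{-t^2\|u-u'\|^2/8}.\tag{1}$$

### 7.2 Counting Small Halfspaces

Lemma 4 is invariant under affine maps, so in this subsection $\mu$ is isotropic, with density $f$, and $X\sim\mu$.

For each unit vector $u$, choose $t_u$ so that $H_u=\{\langle u,x\rangle\ge t_u\}$ has measure $\epsilon$. By (F1), the function $t\mapsto\log\mu(\langle u,x\rangle\ge t)$ has a supergradient $-\rho_u$ at $t_u$. We have $\rho_u>0$, because the function tends to $0$ as $t\to-\infty$. Define
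$$\theta_u=\rho_uu,\qquad a_u=\rho_ut_u,\qquad \ell_u(x)=\langle\theta_u,x\rangle-a_u.$$
Then $H_u=\{\ell_u\ge0\}$, and the supergradient inequality reads
$$\mu(\ell_u\ge s)\le\epsilon e^{-s}\qquad\text{for all }s\in\mathbb R.\tag{2}$$
Set $r=c_0/(8L)$. By (F2) and Markov's inequality,
$$\Pr\big(|\langle w,X\rangle|>1/8\big)\le2e^{-L}=\epsilon/4\qquad\text{whenever }\|w\|\le r.\tag{3}$$

We first check that $r$ is a fine enough resolution for every direction.

**Lemma 1.** *If $\|\theta_u-\theta_{u'}\|\le r$, then $\mu(H_u\cap H_{u'})\ge\epsilon/2$.*

*Proof.* By symmetry, assume $a_u\ge a_{u'}$. For $x\in H_u$,
$$\ell_{u'}(x)\ge\ell_u(x)+\langle\theta_{u'}-\theta_u,x\rangle\ge\langle\theta_{u'}-\theta_u,x\rangle.$$
By (3) and (2),
$$\mu(H_u\setminus H_{u'})\le\frac\epsilon4+\mu(-1/8\le\ell_{u'}<0)\le\frac\epsilon4+\epsilon(e^{1/8}-1)<\frac\epsilon2.\qquad\blacksquare$$

Let $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,X\rangle}$, and let $\Omega$ be the interior of the convex set on which $\Lambda$ is finite. By (F2), $0\in\Omega$. For $\theta\in\Omega$, let $\mu_\theta$ have density $e^{\langle\theta,x\rangle-\Lambda(\theta)}f(x)$. Define
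$$A_R=\{\theta\in\Omega:d_{KL}(\mu_\theta\|\mu)\le R\}.$$
The next lemma places a ball around each rescaled vector $\theta_u/8$ inside such a set.

**Lemma 2.** *For every unit vector $u$ and every $\|w\|\le r$, we have $\theta_u/8+w\in A_{2L}$.*

*Proof.* Put $\theta=\theta_u/8+w$ and $Z=\ell_u(X)/8+\langle w,X\rangle$. By (2),
$$\mathbb Ee^{\ell_u(X)/2}\le\int_0^\infty\min\{1,\epsilon y^{-2}\}\,dy=2\sqrt\epsilon\le2.$$
Since $4\|w\|\le c_0$, Cauchy–Schwarz and (F2) give
$$\mathbb Ee^{2Z}\le\big(\mathbb Ee^{\ell_u(X)/2}\big)^{1/2}\big(\mathbb Ee^{4\langle w,X\rangle}\big)^{1/2}\le2.$$
Thus $\Lambda(2\theta)<\infty$. As $0\in\Omega$, convexity gives $\theta\in\Omega$.

By (3), $Z\ge-1/8$ with probability at least $3\epsilon/4$, so $\mathbb Ee^Z\ge\epsilon/2$. Jensen's inequality now yields
$$d_{KL}(\mu_\theta\|\mu)\le\log\int\Big(\frac{d\mu_\theta}{d\mu}\Big)^2d\mu=\log\frac{\mathbb Ee^{2Z}}{(\mathbb Ee^Z)^2}\le\log\frac8{\epsilon^2}\le2L.\qquad\blacksquare$$

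The set $A_R$ may extend very far in some directions, but its volume is small. The proof maps each tilt to its mean, following [23]. Let $B_2$ be the Euclidean unit ball.

**Lemma 3.** *For $R\ge1$, $\operatorname{vol}(A_R)\le e^{2R}(CR)^d\operatorname{vol}(B_2)$.*

*Proof.* On $\Omega$, the gradient $\nabla\Lambda(\theta)$ is the mean of $\mu_\theta$. The Hessian $\Sigma_\theta$ is its covariance, which is positive definite. Hence $\nabla\Lambda$ is injective on $\Omega$.

Fix $\theta\in A_R$. For a unit vector $w$, the Donsker–Varadhan inequality and (F2) give
$$c_0\langle w,\nabla\Lambda(\theta)\rangle\le R+\log\mathbb Ee^{c_0\langle w,X\rangle}\le2R.$$
So $\nabla\Lambda(A_R)\subseteq(2R/c_0)B_2$.

By (F3), the differential entropy of $\mu_\theta$ satisfies
$$h(\mu_\theta)=-d_{KL}(\mu_\theta\|\mu)-\int\log f\,d\mu_\theta\ge-R-d\log C_0.$$
Gaussians maximize entropy for a given covariance, so $h(\mu_\theta)\le\frac12\log\big((2\pi e)^d\det\Sigma_\theta\big)$. Therefore
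$$\det\Sigma_\theta\ge e^{-2R}(2\pi eC_0^2)^{-d}.$$
The change of variables $x=\nabla\Lambda(\theta)$ gives
$$e^{-2R}(2\pi eC_0^2)^{-d}\operatorname{vol}(A_R)\le\int_{A_R}\det\Sigma_\theta\,d\theta\le(2R/c_0)^d\operatorname{vol}(B_2).\qquad\blacksquare$$

A packing argument combines the three lemmas.

**Proof of Lemma 4.** Take any $N$ directions whose vectors $\theta_u$ are pairwise more than $r$ apart. The balls of radius $r/16$ around the points $\theta_u/8$ are disjoint. By Lemma 2 they lie in $A_{2L}$. Lemma 3 gives
$$N\le(16/r)^de^{4L}(CL)^d\le e^{4L}(C'L^2)^d.$$
Choose a maximal such collection, and let $H_1,\dots,H_N$ be its halfspaces. Any halfspace of measure at least $\epsilon$ contains some $H_u$, up to a null set. By maximality, $\theta_u$ is within $r$ of a chosen vector, and Lemma 1 applies. $\blacksquare$

### 7.3 Nets and Consistent Learners

We now apply the VC bound separately under each restricted distribution $\mu_{H_j}$.

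**Proof of Theorem 1.** Take $H_1,\dots,H_N$ from Lemma 4. The assumption on $n$ implies
$$n\epsilon\ge C\big(d+\log(2N/\delta)\big),$$
with a constant as large as we wish.

Fix $j$. By a Chernoff bound, $H_j$ contains at least $n\epsilon/2$ sample points, except with probability $e^{-n\epsilon/8}\le\delta/(2N)$. Given their number, these points are i.i.d. from $\mu_{H_j}$. By (F4), except with probability $\delta/(2N)$, they meet every halfspace of $\mu_{H_j}$-measure at least $1/2$.

Take a union bound over $j$. By Lemma 4, every halfspace of $\mu$-measure at least $\epsilon$ has $\mu_{H_j}$-measure at least $1/2$ for some $j$, and so it contains a sample point. $\blacksquare$

**Proof of Corollary 1.** Let $D$ be the target halfspace or its complement, and let $p=\mu(D)$. We show that with probability at least $1-\delta/2$, every consistent halfspace errs on a subset of $D$ of measure at most $\epsilon/2$. This is immediate if $p\le\epsilon/2$.

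Otherwise, put $\epsilon'=\min\{1/2,\epsilon/(2p)\}$. Then $\epsilon'\ge\epsilon/2$ and $p\epsilon'\ge\epsilon/4$. Except with probability $\delta/4$, at least $np/2$ sample points lie in $D$. Given their number, they are i.i.d. from the log-concave distribution $\mu_D$. They are numerous enough to apply Theorem 1 with parameters $\epsilon'$ and $\delta/4$.

The errors of a consistent hypothesis inside $D$ form the intersection of $D$ with a halfspace missing these points. Their measure is therefore at most $p\epsilon'\le\epsilon/2$. $\blacksquare$

The lower bound uses the fact that deleting a set of mass $v$ multiplies the likelihood of a sample by at most $(1-v)^{-n}$.

**Proof of Theorem 2.** It suffices to treat the three terms separately. For the confidence term, take $\mu$ uniform on a cube and a target containing the cube. A fixed halfspace of measure $2\epsilon$ is empty with probability $(1-2\epsilon)^n\ge e^{-4\epsilon n}$. This is at least $\delta$ when $n\le\log(1/\delta)/(4\epsilon)$.

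For the other terms, put $v=4\epsilon$. Suppose a log-concave $\mu$ has halfspaces $H_1,\dots,H_N$ of measure $v$, with pairwise intersections of measure at most $v/2$. Let $\mu_i=\mu_{H_i^c}$. Let $E_i$ be the event that $H_i$ is the only one of these halfspaces missing the sample. The events $E_i$ are disjoint, so for some $i$,
$$\mu_i^n(E_i)=\frac{\mu^n(E_i)}{(1-v)^n}\le\frac{e^{2nv}}N.$$
If $n\le\log(N/2)/(2v)$, this is at most $1/2$. Under $\mu_i$, the halfspace $H_i$ is always empty. Hence, with probability at least $1/2$, another $H_j$ is empty as well, and $\mu_i(H_j)\ge v/2>\epsilon$. With target $H_i^c$, the hypothesis $H_j^c$ is consistent.

It remains to give two such families.

- Let $\mu=\gamma$ and $\bar\Phi(t)=v$. For small $\epsilon$ we have $t^2\ge L$. By (F5), a maximal $(3/t)$-separated set of unit vectors has at least $(t/3)^{d-1}$ elements. By (1), the corresponding halfspaces overlap in measure at most $ve^{-9/8}<v/2$. Thus $\log(N/2)\ge cd\log L$.
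- Let $\mu$ be uniform on the product of a disc and $[0,1]^{d-2}$. A cap of the disc with relative area $v$ subtends an angle $O(v^{1/3})$. There are therefore $cv^{-1/3}$ disjoint caps, and $\log(N/2)\ge cL$. $\blacksquare$

### 7.4 Analysis of Maximum Likelihood

For polytopes, a second count is better when $\epsilon$ is very small. It rounds the coefficients in Farkas' lemma on a geometric grid.

**Lemma 5.** *Let $\mu$ be uniform on a polytope $K$ with at most $k$ facets, and let $0<\epsilon,\delta\le1/2$. If $n\ge C(d\log(kL_k)+\log(1/\delta))/\epsilon$, then with probability at least $1-\delta$, a sample from $\mu^n$ meets every halfspace of measure at least $\epsilon$.*

*Proof.* Write $K=\bigcap_i\{g_i\ge0\}$, with $g_i$ affine and $\max_Kg_i=1$. A homothety centered at a maximizer of $g_i$ shows that, for $0\le s\le1$,
$$\mu(g_i<s)\le1-(1-s)^d\le ds.$$

Let $H$ be a halfspace with $\mu(H)\ge\epsilon$. Its interior can be written as $\{h<1\}$, where $h$ is affine and $\min_Kh=0$. By linear programming duality and Carathéodory's theorem,
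$$h=\sum_{i\in I}b_ig_i,\qquad b_i\ge0,\quad |I|=d.$$
Within $K$, the condition $h<1$ forces $b_ig_i<1$. The previous estimate therefore gives $b_i\le d/\epsilon$.

Round each $b_i$ up to the grid $\{d^{-2}(1+1/d)^j:j\ge0\}$, and call the resulting function $h'$. On $K$,
$$h\le h'\le(1+1/d)h+1/d.$$
Thus $K\cap\{h'<1\}$ is contained in $H$ and contains $K\cap\{h<(d-1)/(d+1)\}$. A homothety centered at a minimizer of $h$ shows that the latter set has measure at least
$$\Big(\frac{d-1}{d+1}\Big)^d\epsilon\ge\frac\epsilon9.$$

At most $\big(Ckd\log(d/\epsilon)\big)^d$ functions $h'$ arise. Each corresponding set is empty of sample points with probability at most $e^{-n\epsilon/9}$. A union bound and $d<k$ complete the proof. $\blacksquare$

**Proof of Theorem 3.** Since $n>d$, the convex hull of the sample almost surely has positive $\lambda$-measure. So $0<V\le\lambda(K)$, and the algorithm is well defined.

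The distribution $\lambda_K$ is log-concave. By Theorem 1, with probability at least $1-\delta$, every halfspace missing $S$ has $\lambda_K$-measure below $\epsilon/(2k)$. For Lebesgue measure, $K$ is a bounded polytope. We may then use Lemma 5 instead, whichever requires fewer samples.

The complement of $\hat K$ is a union of at most $k$ halfspaces missing $S$. Hence $\lambda(K\cap\hat K)\ge(1-\epsilon/2)\lambda(K)$. Also $\lambda(\hat K)\le(1+\epsilon/2)\lambda(K)$. Therefore
$$d_{TV}(\lambda_{\hat K},\lambda_K)=1-\frac{\lambda(K\cap\hat K)}{\max\{\lambda(K),\lambda(\hat K)\}}\le1-\frac{1-\epsilon/2}{1+\epsilon/2}\le\epsilon.\qquad\blacksquare$$

### 7.5 Lower Bounds for Positive-Only Learning

The upper bounds in Theorems 4 and 5 follow from Theorem 3. For the lower bounds, we use the elementary inequality
$$d_{TV}(\mu_K,\mu_{K'})\ge\mu(K'\setminus K),\tag{4}$$
valid for any probability measure $\mu$, together with the following change of measure.

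**Lemma 6.** *Let $\mu$ be a probability measure. Let $(K_\omega)$ be sets with $\mu(K_\omega)\ge1-\eta\ge1/2$, and let $\pi$ be a prior on $\omega$. Suppose that for every $\omega'$,*
$$\pi\{\omega:d_{TV}(\mu_{K_\omega},\mu_{K_{\omega'}})\le2\epsilon\}\le p.$$
*Then learning every $\mu_{K_\omega}$ to accuracy $\epsilon$ with probability $2/3$ requires $n\ge\log(2/(3p))/(2\eta)$.*

*Proof.* By the triangle inequality, any fixed output is $\epsilon$-accurate for a set of $\omega$ of prior mass at most $p$. Moreover,
$$\mu_{K_\omega}^n\le(1-\eta)^{-n}\mu^n\le e^{2n\eta}\mu^n.$$
Under $\mu^n$ the learner's output is independent of $\omega$. Its average success probability is therefore at most $pe^{2n\eta}$. $\blacksquare$

For the Gaussian, we remove $k$ nearly orthogonal halfspaces. The main step shows that their union cannot cover a halfspace whose direction is far from all of theirs.

**Proof of Theorem 4(a).** In this proof, write $L$ for $L_k$; it is large because $\epsilon\le\epsilon_0$. Put $v=32\epsilon/k$ and choose $t$ with $\bar\Phi(t)=v$. Then $L\le t^2\le2L$. For a unit vector $u$, define
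$$H_u=\{\langle u,x\rangle>t\},\qquad T_u=\{t<\langle u,x\rangle\le t+1/t\}.$$
Since $\bar\Phi(t+1/t)\le v/e$, we have $\gamma(T_u)\ge v/2$.

Call $U=(u_1,\dots,u_k)$ *spread* if $\langle u_i,u_j\rangle\le1/(2L^2)$ for all $i\ne j$. By (F5) and $d\ge32L^5$, independent uniform vectors are spread with probability at least $1-k^2e^{-4L}\ge1/2$. Let $\pi$ be their law conditioned on being spread. Put $K_U=\bigcap_iH_{u_i}^c$, so that $\gamma(K_U)\ge1-32\epsilon$.

*Nearly orthogonal directions.* Suppose $\langle u,u'\rangle\le1/L$. Given $\langle u,X\rangle=y\in(t,t+1/t]$, the probability of $H_{u'}$ is at most
$$\bar\Phi(t-y/L)\le\bar\Phi(t-4/t)\le Cv.$$
Thus any $k$ such halfspaces cover a subset of $T_u$ of measure at most $Ckv^2\le v/16$.

*The remaining directions.* Let $U'$ be spread, and suppose that $m$ of its vectors have inner product greater than $1/L$ with $u$. Taking the norm of their sum gives
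$$\frac{m^2}{L^2}\le m+\frac{m^2}{2L^2},$$
so $m\le2L^2$. Call $u$ *far from $U'$* if its distance from every $u'_j$ is at least $L^{-1/4}$. In that case, (1) shows that these $m$ halfspaces cover a subset of $T_u$ of measure at most
$$2L^2e^{-\sqrt L/8}\,v\le v/16.$$

*Separation.* Let $U$ and $U'$ be spread. For each $u_i$ far from $U'$, the two estimates show that
$$(T_{u_i}\cap K_{U'})\setminus\bigcup_{j\ne i}H_{u_j}$$
has measure at least $v/2-3v/16\ge v/4$. These sets are disjoint subsets of $K_{U'}\setminus K_U$. If at least $k/2$ vectors of $U$ are far from $U'$, then (4) gives total variation at least $kv/8=4\epsilon$.

By (F5), a uniform vector fails to be far from $U'$ with probability at most $kL^{-(d-1)/4}\le L^{-d/8}$. Hence Lemma 6 applies with $\eta=32\epsilon$ and
$$p=2\cdot2^kL^{-kd/16}\le L^{-kd/32}.$$
It gives $n\ge ckd\log L/\epsilon$. This matches Theorem 3 because $L\le d$. $\blacksquare$

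For the remaining bounds, we use two coordinates to place cuts in disjoint locations. The other $d-2$ coordinates determine the shapes of the cuts.

For a vertex $j$ of a regular $s$-gon, let $a_j$ be the affine function that vanishes at that vertex and equals $1$ at the midpoints of its two edges. It is nonnegative on the polygon. Within the polygon, the triangles $\{a_j<1\}$ are disjoint and have a common relative area $\alpha\ge cs^{-3}$. For $0\le\tau\le1$, the set $\{a_j<\tau\}$ has relative area $\alpha\tau^2$.

Let $\nu$ be uniform on a convex body $B$. A *separated family of height $M$* on $B$ is a list of affine functions $\ell_1,\dots,\ell_N$ whose profiles $w_i=(\ell_i)_+^2$ satisfy
$$\int w_i\,d\nu=1,\qquad \sup_Bw_i\le M,\qquad \int\min\{w_i,w_j\}\,d\nu\le\tfrac12\quad(i\ne j).$$

**Lemma 7.** *Suppose $B\subset\mathbb R^{d-2}$ has a separated family of size $N\ge16$ and height $M$. Let $s\ge1$, let $G$ be a regular $4s$-gon, and let $\epsilon\le c/(s^2M)$. Then learning uniform distributions on intersections of $G\times B$ with $s$ halfspaces, to accuracy $\epsilon$ with probability $2/3$, requires $n\ge cs\log N/\epsilon$.*

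*Proof.* Let $\mu$ be uniform on $G\times B$. Put $v=16\epsilon/s$ and $\tau=\sqrt{v/\alpha}$. The condition on $\epsilon$ ensures $\tau^2M\le1$ and $16\epsilon\le1/2$. At each of $s$ fixed vertices $j$, define
$$D_{j,i}=\{(z,y)\in G\times B:a_j(z)<\tau\ell_i(y)\}.$$
Its section at $y$ is a corner triangle of relative area $vw_i(y)$. So cuts at different vertices are disjoint, each cut has measure $v$, and for $i\ne i'$,
$$\mu(D_{j,i}\setminus D_{j,i'})=v\int(w_i-w_{i'})_+\,d\nu\ge v/2.$$

For $\omega\in[N]^s$, put $K_\omega=(G\times B)\setminus\bigcup_jD_{j,\omega_j}$. By (4), two words differing in at least $s/2$ positions give distributions at distance at least $sv/4=4\epsilon$. Apply Lemma 6 with the uniform prior, $\eta=16\epsilon$, and $p=2^sN^{-s/2}\le N^{-s/4}$. $\blacksquare$

We need two kinds of separated families. The first comes from exponential tilts of the cube, and the second from the vertices of a product of polygons.

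**Lemma 8.** *There are universal constants $R_0,C_1$ such that the following hold for $m\ge2$.*

*(i) For $R\ge R_0$, the cube $[0,1]^m$ has a separated family with $N\ge R^{m/10}$ and $M\le m^2e^{C_1R}$.*

*(ii) For $1\le J\le m/2$ and $s\ge3$, the product of $J$ regular $s$-gons and $[0,1]^{m-2J}$ has a separated family with $N=s^J$ and $M\le(sJ)^{C_1J}$.*

*Proof of (i).* For $b\ge0$, let $f_b(y)=e^{-by-\psi(b)}$ be a probability density on $[0,1]$. Its variance is
$$\psi''(b)=\frac1{b^2}-\frac1{4\sinh^2(b/2)}\asymp\frac1{(1+b)^2},$$
with the value at zero defined by continuity. Write $b=e^\xi-1$ and $\varphi(\xi)=\min\{\xi,\xi^2\}$. Then
$$d_{KL}(f_b\|f_0)=\int_0^bx\psi''(x)\,dx\le C\varphi(\xi),\qquad b^2\psi''(b)\le C\varphi(\xi).\tag{5}$$
For a small universal $c$, the function $\psi(b)+c\log(1+b)$ is convex. Consequently,
$$-\log\int\sqrt{f_bf_{b'}}=\frac{\psi(b)+\psi(b')}2-\psi\Big(\frac{b+b'}2\Big)\ge c\log\cosh\frac{\xi-\xi'}2\ge c'\varphi(|\xi-\xi'|).\tag{6}$$

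Choose $\Delta$ with $m\varphi(\Delta)=\sqrt R$, and put $q=\lfloor R^{1/4}\rfloor$. Then $m\varphi(q\Delta)\le R$. Greedy selection gives a code in $\{\Delta,2\Delta,\dots,q\Delta\}^m$ with Hamming distance at least $m/2$ and size at least
$$(\sqrt q/2)^m\ge R^{m/10}.$$
Each codeword $(\xi_j)$ defines a vector $b=(e^{\xi_j}-1)_j$ and a product density $F_b=\prod_jf_{b_j}$. By (5), both $d_{KL}(F_b\|\nu)$ and the variance of $\langle b,Y\rangle$ under $F_b$ are at most $CR$. By (6), distinct codewords satisfy
$$\int\min\{F_b,F_{b'}\}\,d\nu\le\int\sqrt{F_bF_{b'}}\,d\nu\le e^{-c\sqrt R}.\tag{7}$$

By Chebyshev's inequality and the pigeonhole principle, there is a number $a$ such that $\ell(y)=a-\langle b,y\rangle$ satisfies
$$|\mathbb E_{F_b}\ell|\le C\sqrt R,\qquad \Pr_{F_b}(1\le\ell\le2)\ge c/\sqrt R.$$
Put $W=\int e^\ell d\nu$ and $I=\int\ell_+^2\,d\nu$. Since $F_b=e^\ell/W$,
$$I\ge\nu(1\le\ell\le2)\ge e^{-2}W\Pr_{F_b}(1\le\ell\le2)\ge cW/\sqrt R.$$
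We include $\ell/\sqrt I$ in the family. Because $\ell_+^2\le e^\ell$, its profile satisfies $w\le C\sqrt R\,F_b$. By (7), two profiles overlap by at most $C\sqrt R\,e^{-c\sqrt R}$, which is at most $1/2$ for $R\ge R_0$.

It remains to bound the height. We have
$$\log W=\mathbb E_{F_b}\ell-d_{KL}(F_b\|\nu)\ge-CR,$$
so $I\ge e^{-CR}$. Also $q\Delta\le R$, which gives
$$\sup\ell\le a\le\|b\|_1+C\sqrt R\le me^R+C\sqrt R.$$
Thus $\sup w\le m^2e^{C_1R}$.

*Proof of (ii).* For a tuple of vertices $(i_1,\dots,i_J)$, take
$$\ell(y)=1-\sum_{j=1}^Ja_{i_j}(y_j),$$
where $y_j$ is the coordinate pair of the $j$th polygon. The positive parts of these $s^J$ functions have disjoint supports and are at most $1$. We have $\ell\ge1/2$ whenever every $a_{i_j}(y_j)\le1/(2J)$, an event of probability $(\alpha/(4J^2))^J$. After normalization, the height is at most $4(4J^2/\alpha)^J\le(sJ)^{C_1J}$. $\blacksquare$

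In the last two proofs, set $m=d-2$ and $R=\log(1/\epsilon)/(8C_1)$. For small $\epsilon$ we have $R\ge R_0$. In both proofs $L_k\le2\log(1/\epsilon)$, so $R\asymp L_k$ and $\log R\asymp\log L_k$.

**Proof of Theorem 4(b).** If $d\ge32L_k^5$, part (a) applies. Suppose instead that $d<32L_k^5$.

If $k\le\exp(d^{1/5}/100)$, then $\log k\le L_k/50$. So under either assumption on $k$, we have $k\le\epsilon^{-1/10}$ for small $\epsilon$. It follows that $L_k\le2\log(1/\epsilon)$ and $d\le\epsilon^{-1/10}$.

Apply Lemma 7 with $s=k$, taking the base measure to be uniform on $G\times B$. Its condition on $\epsilon$ holds whenever $M\le\epsilon^{-1/2}$. Lemma 8(i) meets this requirement and gives $\log N\ge cd\log L_k$. Lemma 8(ii), with $J=1$ and a polygon with $\lfloor e^R\rfloor$ sides, also meets it and gives $\log N\ge cL_k$. The larger of the two lower bounds proves the claim. $\blacksquare$

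**Proof of Theorem 5.** Apply Lemma 7 with $s=\lfloor k/10\rfloor$. If $B$ has at most $k/2$ facets, the resulting polytopes have at most $4s+k/2+s\le k$ facets. Since $\epsilon\le k^{-C}$ for a large constant $C$, the condition on $\epsilon$ holds whenever $M\le\epsilon^{-1/2}$. We also have $R\ge\log k$.

The cube has $2m\le k/2$ facets. Lemma 8(i) therefore gives
$$m_\lambda(k,\epsilon)\ge c\,kd\log L_k/\epsilon.$$

If $k<d^2$, then $\min\{L_k,d\log k\}\le2d\log L_k$, as is seen by considering $L_k\le d$ and $L_k>d$ separately. If $k$ is below a universal constant, then $d\log k\le Cd$. In both cases the proof is complete.

Otherwise $k\ge d^2$ and $k$ is large. Use Lemma 8(ii) with polygons of $s'=\lfloor k/(2d)\rfloor\ge k^{1/3}$ sides, and with
$$J=\min\{\lfloor m/2\rfloor,\ \lfloor R/\log k\rfloor\}\ge1.$$
The body $B$ has at most $Js'+2d\le k/2$ facets. The height is at most $k^{2C_1J}\le e^{2C_1R}\le\epsilon^{-1/2}$. Finally,
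$$\log N\ge\tfrac13J\log k\ge c\min\{d\log k,\ L_k\}.$$
Lemma 7 gives the second term of the lower bound, and taking the larger of the two bounds completes the proof. $\blacksquare$
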